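# Generalized KKM Mappings without Compactness: Sharp Bounds with Applications to Minimax Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what remains of the general KKM theorem of Ansari, Lin, and Yao when compactness is dropped and the values are closed convex subsets of a closed convex set $X$ in a real Banach space. If $\dim X=n<\infty$, there is a sequence with $n$ indices which enters each value as the indices are taken large one after another. On every unbounded $X$ of dimension $n$, some mapping requires all $n$ indices, although one index suffices for KKM mappings in the sense of Fan. If $X$ is infinite dimensional and not weakly compact, there is a mapping for which no countable set meets all the values. We also find the least number of values for which a generalized KKM mapping of this kind can fail to become a KKM mapping after relabeling. It is the bounding number $\mathfrak b$ if $X$ is unbounded and $2\le\dim X<\infty$, and it is $\aleph_1$ if $X$ is infinite dimensional and not weakly compact. No failure occurs otherwise. As an application, we obtain a noncoercive minimax inequality in finite dimensions, for functions quasiconvex in the first variable, with the optimal number of iterated limits.

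**Key Words.** Generalized KKM mappings, finite intersection property, iterated limits, weak compactness, bounding number, minimax inequalities.

## 1. Introduction

Let $X$ be a nonempty closed convex subset of a real Banach space $E$. A mapping $F:X\to2^X$ is a KKM mapping if the convex hull $\operatorname{co}A$ of each finite set $A\subset X$ is covered by the values $F(x)$, $x\in A$. By the lemma of Fan (Ref. 1), the values have a common point when they are closed and one of them is compact. Chang and Zhang (Ref. 2) introduced generalized KKM mappings, in which the points of $A$ are replaced by auxiliary points depending on $A$. Ansari, Lin, and Yao (Ref. 3) proved an intersection theorem for such mappings with transfer closed values, and deduced a general minimax inequality from it.

Weaker compactness and closedness conditions for KKM theorems can be found in Refs. 4–7. Some condition of compactness type is unavoidable if a common point is wanted, by the theorem of Šmulian on nested convex sets (Ref. 8). Nevertheless, part of Fan's lemma survives without any such condition. If $E$ is reflexive and the values are closed and convex, then applying the lemma on larger and larger balls gives a sequence which is eventually in each value. The purpose of this paper is to find out how far Theorems 2.1 and 3.1 of Ref. 3 can be improved in the same direction, for mappings with closed convex values.

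In Section 2, we show that a sequence with $n$ indices always exists when $\dim X=n$. In Section 3, we prove that $n-1$ indices do not suffice on any unbounded set of dimension $n$. On every infinite-dimensional $X$ which is not weakly compact, we construct a generalized KKM mapping with a continuum of values such that each point lies in only finitely many of them. This rules out every countable substitute for a common point, which Šmulian's nested sequences cannot do. In Section 4, we use these examples to decide when the auxiliary points can be chosen independently of $A$, as they are for the $s$-KKM mappings of Ref. 9. For $\aleph_1$ closed convex sets in the plane, the answer is independent of the usual axioms of set theory. Section 5 treats minimax inequalities.

## 2. KKM Theorem without Compactness

Throughout, $X$ and $E$ are as above, $\dim X$ is the dimension of the affine hull of $X$, $I$ is a nonempty set, and $\mathbb N=\{0,1,2,\dots\}$. We begin with the notion of Chang and Zhang.

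**Definition 2.1.** See Ref. 2. A mapping $F:I\to2^X$ is a generalized KKM mapping if, for every finite set $A\subset I$, there are points $y_i\in X$, $i\in A$, such that
$$\operatorname{co}\{y_i:i\in B\}\subset\bigcup_{i\in B}F(i),\qquad\text{for all nonempty }B\subset A.$$

**Lemma 2.1.** See Ref. 2, Theorem 3.1. A mapping $F:I\to2^X$ with closed values is a generalized KKM mapping if and only if its values have the finite intersection property.

Indeed, the classical KKM theorem on a simplex gives a point of $\bigcap_{i\in A}F(i)$ in $\operatorname{co}\{y_i:i\in A\}$. Conversely, all the $y_i$ can be taken equal to one point of that intersection.

In Refs. 2–3, the index set is $X$ itself. This makes no difference here. The properties that we study depend only on the set of values, and each of our examples can be composed with a surjection from $X$ onto its index set.

**Definition 2.2.** A property of $k=(k_1,\dots,k_d)\in\mathbb N^d$ holds for almost all $k$ if it holds under the quantifiers
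$$(\exists N_1)(\forall k_1\ge N_1)\cdots(\exists N_d)(\forall k_d\ge N_d).$$
An asymptotic common point of order $d$ for $F:I\to2^X$ is a family $(x_k)_{k\in\mathbb N^d}$ in $X$ such that, for each $i\in I$,
$$x_k\in F(i),\qquad\text{for almost all }k.$$

The thresholds $N_j$ may depend on $i$, but the points $x_k$ may not. Order $0$ means a common point, and order $1$ means a sequence which is eventually in each value. The order can always be raised by adding a dummy index.

Let $\mathcal H$ be the set of strictly increasing functions $h:\mathbb N\to\mathbb N$ with $h(0)\ge1$. With the convention $k_0=0$, put
$$W_d(h)=\{k\in\mathbb N^d:k_j\ge h(k_{j-1}),\ j=1,\dots,d\}.$$
Since $h(m)>m$, the tuples in $W_d(h)$ are strictly increasing.

A set $\mathcal B\subset\mathbb N^{\mathbb N}$ is unbounded if there is no function $g$ such that each $h\in\mathcal B$ satisfies $h(m)\le g(m)$ for all large $m$. The bounding number $\mathfrak b$ is the least cardinality of an unbounded set. One has $\aleph_1\le\mathfrak b\le2^{\aleph_0}$. If ZFC is consistent, then it is consistent with each of $\mathfrak b=\aleph_1$ and $\mathfrak b>\aleph_1$; see Ref. 10.

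**Lemma 2.2.** A property holds for almost all $k\in\mathbb N^d$ if and only if it holds on $W_d(h)$ for some $h\in\mathcal H$. In particular, if each of finitely many properties holds for almost all $k$, so does their conjunction.

**Proof.** Sufficiency is clear. For necessity, call a tuple $p$ of length at most $d$ good if the property holds for almost all of its completions. The empty tuple is good. Each good $p$ of length less than $d$ has a threshold $N(p)$ such that $(p,t)$ is good for $t\ge N(p)$. Choose $h\in\mathcal H$ with $h(m)\ge N(p)$ for the finitely many such $p$ whose entries are at most $m$. By induction, every initial segment of a tuple in $W_d(h)$ is good. The last assertion follows by adding the functions $h$. □

By a convex cone, we mean a convex set invariant under multiplication by positive scalars. It need not be closed or contain the origin.

**Lemma 2.3.** Let $\mathcal K$ be a family of convex cones with the finite intersection property in a real vector space $V$ of dimension $n+1$. Then there exist $v_0,\dots,v_n\in V$ such that, for each $K\in\mathcal K$,
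$$v_0+k_1v_1+\cdots+k_nv_n\in K,\qquad\text{for almost all }k\in\mathbb N^n.$$

**Proof.** We use induction on $n$. A line contains only finitely many convex cones, so there is a common point $v_0$ when $n=0$.

Let $n\ge1$. If some finite intersection of members of $\mathcal K$ lies in a linear hyperplane, apply the induction hypothesis to the traces of the cones on that hyperplane, and put $v_n=0$.

Otherwise, every finite intersection spans $V$, and so has nonempty interior. Replacing the cones by their interiors, we may assume that they are open. By compactness of the unit sphere, there is a vector $v_n\ne0$ in the closure of every $K\in\mathcal K$. Since $K$ is an open convex cone,
$$K+tv_n\subset K,\qquad\text{for all }t\ge0.\tag{1}$$
Let $\pi:V\to V/\mathbb Rv_n$ be the quotient map. The cones $\pi(K)$ have the finite intersection property. By induction, there are $v_0,\dots,v_{n-1}\in V$ such that, for each $K$, the vector
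$$w=v_0+k_1v_1+\cdots+k_{n-1}v_{n-1}$$
satisfies $\pi(w)\in\pi(K)$ for almost all $(k_1,\dots,k_{n-1})$. For such a tuple, $w+tv_n\in K$ for some real $t$. By (1), $w+k_nv_n\in K$ for all $k_n\ge t$. □

We can now prove the main result of this section.

**Theorem 2.1.** Let $\dim X=n<\infty$. Suppose that $F:I\to2^X$ has convex values with the finite intersection property, as is the case for a generalized KKM mapping with closed convex values. Then:

(a) $F$ has an asymptotic common point of order $n$;

(b) if $F$ has fewer than $\mathfrak b$ distinct values, it has an asymptotic common point of order $1$.

**Proof.** We may assume that $n\ge1$ and $X\subset\mathbb R^n$. Apply Lemma 2.3 to the cones
$$\{t(1,x):t>0,\ x\in F(i)\}\subset\mathbb R^{n+1}.$$
If $v_0+\sum_jk_jv_j=t(1,x)$ with $t>0$ and $x\in X$, put $x_k=x$. For the remaining $k$, let $x_k$ be any point of $X$. This proves (a).

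For each value $C$ of $F$, Lemma 2.2 gives $h_C\in\mathcal H$ such that $x_k\in C$ on $W_n(h_C)$. Under the assumption of (b), some $g\in\mathcal H$ eventually dominates each $h_C$. The $n$-tuple
$$k(m)=(m,g(m),g(g(m)),\dots)$$
then belongs to $W_n(h_C)$ for all large $m$. Hence, the sequence $(x_{k(m)})$ is eventually in $C$. □

**Remark 2.1.**

(a) Convexity of the values cannot be omitted, even for $X=\mathbb R$. Let $D$ be the Cantor set, and embed $D^m$ homeomorphically in $[2m,2m+1]$ for each $m\ge1$. For $t\in D$, let $F(t)$ consist of the images of all tuples having $t$ as a coordinate. These closed sets have the finite intersection property, but each point lies in only finitely many of them. So no countable set meets them all.

(b) For a generalized KKM mapping, closed values cannot be replaced by the transfer closed values of Ref. 3. In the $(a,b)$-plane, the sets $\{b>0\}$, $\{b\le0\}$, and $\{a\ge m\}$, $m\in\mathbb N$, form a generalized KKM mapping. It is transfer closed-valued because the closures have empty intersection, but two of its values are disjoint.

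(c) If all the values are polyhedra, order $1$ suffices, whatever their number. For a linear form $\ell$ and almost all $k$, the sign of $\ell(v_0+\sum_jk_jv_j)$ is that of the last nonzero $\ell(v_j)$, or zero if there is none. The same sign is obtained for $k=(m,m^2,\dots,m^n)$ with $m$ large.

Factoring out successive limiting directions, as in Lemma 2.3, is a familiar device. It underlies the description of points at infinity in Ref. 11, and related chains of directions are used for weakly infeasible semidefinite programs in Ref. 12.

## 3. Lower Bounds

In this section, we show that Theorem 2.1(a) is optimal on every unbounded finite-dimensional set and has no noncompact analogue in infinite dimensions. For $M\subset\mathbb N$, let $[M]^d$ be the set of strictly increasing $d$-tuples from $M$. We need the canonical Ramsey theorem of Erdős and Rado.

**Lemma 3.1.** See Ref. 13. Let $M_0\subset\mathbb N$ be infinite, $d\ge1$, and $u:[M_0]^d\to\mathbb N$. There exist an infinite set $M\subset M_0$ and a set $S\subset\{1,\dots,d\}$ such that, for $k,k'\in[M]^d$,
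$$u(k)=u(k')\iff k_i=k'_i\ \text{ for all }i\in S.$$

Call $\mathcal B\subset\mathcal H$ admissible if it is unbounded and $h+1\in\mathcal B$ whenever $h\in\mathcal B$. The set $\mathcal H$ is admissible. There is also an admissible set of cardinality $\mathfrak b$: replace each member of a smallest unbounded set by a majorant in $\mathcal H$, and close under the addition of $1$.

Definition 2.2 describes the Fubini powers of the cofinite filter, which form a strict hierarchy by the work of Katětov (Ref. 14). The next lemma is a form of that fact which uses only an admissible set of functions.

**Lemma 3.2.** Let $\mathcal B$ be admissible, let $\rho_1,\dots,\rho_n:\mathbb N^d\to[0,\infty)$ with $n\ge1$, and put $\rho_0=0$. Suppose that, for each $h\in\mathcal B$, almost all $k$ satisfy
$$6\rho_j(k)\ge h(\lfloor\rho_{j-1}(k)/6\rfloor),\qquad j=1,\dots,n.\tag{2}$$
Then $d\ge n$.

**Proof.** Put $u_j=\lfloor\rho_j/6\rfloor$. For each $h\in\mathcal B$, almost all $k$ satisfy
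$$h(u_{j-1}(k))\le36(u_j(k)+1),\qquad j=1,\dots,n.\tag{3}$$
Since $h(0)$ can be arbitrarily large, the case $j=1$ excludes $d=0$.

Applying Lemma 3.1 successively to $u_1,\dots,u_n$, we obtain one infinite set $M$ and corresponding sets $S_1,\dots,S_n$. Let $l_j=\max(S_j\cup\{0\})$. Every $W_d(g)$ meets $[M]^d$, so (3) shows that $u_1$ is not constant on $[M]^d$. Thus, $l_1\ge1$. It suffices to prove that $j<n$ and $l_j\ge1$ imply $l_{j+1}>l_j$, since then
$$1\le l_1<\cdots<l_n\le d.$$

Suppose that $l_{j+1}\le l$, where $l=l_j\ge1$. On $[M]^d$, both $u_j$ and $u_{j+1}$ depend only on the first $l$ coordinates. The value of $u_j$ determines $k_l$, and so leaves only finitely many possibilities for these coordinates. Hence, there is $H:\mathbb N\to\mathbb N$ with
$$36(u_{j+1}(k)+1)\le H(u_j(k)),\qquad\text{for all }k\in[M]^d.\tag{4}$$

For $p\in[M]^{l-1}$ and $t\in M$ larger than the entries of $p$, write $u_j(p,t)$ for the value of $u_j$ on the tuples of $[M]^d$ beginning with $(p,t)$. The map $t\mapsto u_j(p,t)$ is injective. Let $r_p(m)$ be its least value which is at least $m$. Choose $H':\mathbb N\to\mathbb N$ such that
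$$H'(m)\ge H(r_p(m))$$
for the finitely many $p$ whose entries are at most $m$.

Since $\mathcal B$ is unbounded, some $h\in\mathcal B$ satisfies $h(m)>H'(m)$ for infinitely many $m$. For each fixed $p$ and all sufficiently large $m$ of this kind,
$$h(r_p(m))\ge h(m)>H(r_p(m)).$$
Consequently, for every $p$, there are arbitrarily large $t\in M$ with
$$h(u_j(p,t))>H(u_j(p,t)).$$
Given any $g\in\mathcal H$, we can therefore choose the coordinates of a tuple $k\in W_d(g)\cap[M]^d$ one after another so that $h(u_j(k))>H(u_j(k))$. By (4) and Lemma 2.2, this contradicts (3) for the index $j+1$. □

Next, we express the growth conditions (2) by convex constraints. For $n\ge1$ and $h\in\mathcal H$, let $K_h$ be the closed convex cone of all $\xi=(\xi_0,\dots,\xi_n)\in[0,\infty)^{n+1}$ such that
$$\xi_1\ge h(0)\xi_0,\qquad \xi_{j+1}\ge h(m)(\xi_j-m\xi_{j-1}),\quad 1\le j<n,\ m\in\mathbb N.\tag{5}$$

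**Lemma 3.3.**

(a) Any finitely many cones $K_h$ contain a common vector with positive coordinates.

(b) If $\xi\in K_h$ and $(\xi_0,\dots,\xi_{n-1})\ne0$, then all coordinates of $\xi$ are positive. The ratios $\rho_j=\xi_j/\xi_{j-1}$ satisfy
$$\rho_j\ge h(0)\quad(1\le j\le n),\qquad 2\rho_{j+1}\ge h(\lfloor\rho_j/2\rfloor)\quad(1\le j<n).\tag{6}$$

**Proof.** (a) Let $g$ be the sum of the given functions, take $k\in W_n(g)$, and put $\xi_0=1$ and $\xi_j=k_1\cdots k_j$. For each given $h$, we have $\xi_1\ge h(0)\xi_0$. If $m\ge k_j$, the right side of the second inequality in (5) is nonpositive. If $m<k_j$, it is at most
$$h(k_j)\xi_j\le k_{j+1}\xi_j=\xi_{j+1}.$$

(b) If $\xi_{j-1}=0$ with $1\le j<n$, letting $m\to\infty$ in (5) gives $\xi_j=0$. Hence, $\xi_0>0$. Taking $m=0$ now gives positivity and the first part of (6). Taking $m=\lfloor\rho_j/2\rfloor$ gives the second part. □

**Theorem 3.1.** Let $X$ be unbounded and of finite dimension $n$. Then there is a generalized KKM mapping, whose values are $\mathfrak b$ closed convex subsets of $X$, which has no asymptotic common point of order less than $n$.

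**Proof.** An unbounded closed convex set of finite dimension has a recession direction, that is, a vector $e\ne0$ with $X+te\subset X$ for all $t\ge0$. Choose $a_0,\dots,a_{n-1}\in X$ such that $a_1-a_0,\dots,a_{n-1}-a_0,e$ are linearly independent. Let $\mathcal B$ be admissible and of cardinality $\mathfrak b$. For $h\in\mathcal B$, define
$$F(h)=\Big\{\sum_{j<n}\xi_ja_j+\xi_ne:\ \xi\in K_h,\ \sum_{j<n}\xi_j=1\Big\}.$$
The map used here is affine and injective on the hyperplane $\sum_{j<n}\xi_j=1$. So $F(h)$ is a closed convex subset of $X$. By Lemmas 3.3(a) and 2.1, $F$ is a generalized KKM mapping.

Let $(x_k)$ be an asymptotic common point of order $d$. If $x_k$ belongs to some value of $F$, let $\rho_j(k)$ be the ratios of its coordinates $\xi_j$. Otherwise, put $\rho_j(k)=0$. Since (6) implies (2), Lemma 3.2 gives $d\ge n$.

It remains to count the distinct values. For $n\ge2$, there are exactly $\mathfrak b$ of them, by Theorem 2.1(b). For $n=1$, they are countably many rays, and we may adjoin $\mathfrak b$ further rays in $X$ with direction $e$. □

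For the infinite-dimensional case, we use two classical results. The first is due to Šmulian. The second combines the Kadec–Pełczyński criterion with the Eberlein–Šmulian theorem.

**Lemma 3.4.** See Ref. 8, Section V.6, and Ref. 15, Theorem 1.5.6.

(a) If $X$ is not weakly compact, it contains a decreasing sequence of nonempty closed convex sets with empty intersection.

(b) A sequence of unit vectors in $E$ has a basic subsequence or a subsequence converging weakly to a nonzero vector.

**Lemma 3.5.** Suppose that $X$ is infinite dimensional, is not weakly compact, and contains $0$. Then there exist $p_k\in X$ and $f_k\in E^*$, $k\in\mathbb N$, such that
$$f_j(p_k)=\delta_{jk},\qquad\bigcap_{m\in\mathbb N}\overline{\operatorname{co}}\{p_k:k\ge m\}=\emptyset.\tag{7}$$

**Proof.** Suppose first that $X$ contains a ray $\{te:t\ge0\}$, $e\ne0$. Then $X+te\subset X$ for $t\ge0$. We construct $a_m\in X$ and $f_m\in E^*$ inductively, keeping the set
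$$X_m=X\cap\bigcap_{j<m}\ker f_j$$
infinite dimensional. Choose $a_m,a'_m\in X_m$ linearly independent modulo the span of $e,a_0,\dots,a_{m-1}$. By the Hahn–Banach theorem, some $f_m\in E^*$ vanishes on that span and satisfies $f_m(a_m)=1$, $f_m(a'_m)=-1$.

For any $z\in X_m$, one of the segments $[z,a_m)$ and $[z,a'_m)$ meets $X_{m+1}$. Hence, $X_m$ lies in the span of $X_{m+1}\cup\{a_m,a'_m\}$, and $X_{m+1}$ is infinite dimensional. Now take $f\in E^*$ with $f(e)=1$, and put $p_k=a_k+t_ke$, where $t_k\ge0$ is so large that $f(p_k)\ge k$. Then (7) holds.

Suppose next that $X$ contains no such ray. Take sets $C_k$ as in Lemma 3.4(a), with $0\notin C_0$, and choose $p_k\in C_k$. Every subsequence of $(p_k)$ satisfies the second condition in (7), so none converges weakly.

Assume that a subsequence of $p_k/\|p_k\|$ converges weakly to $e\ne0$. Along it, $\|p_k\|\to\infty$, since otherwise $(p_k)$ would have a weakly convergent subsequence. For each $t\ge0$, the points $tp_k/\|p_k\|$ of this subsequence eventually lie in $X$. Therefore $te\in X$, a contradiction. By Lemma 3.4(b), $(p_k)$ has a basic subsequence. This subsequence and Hahn–Banach extensions of its coordinate functionals satisfy (7). □

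**Theorem 3.2.** Let $X$ be infinite dimensional and not weakly compact. Then there exist a closed convex set $Y\subset X$ and closed affine hyperplanes $L_t$, $t\in[1,2]$, such that:

(a) $F(t)=Y\cap L_t$ defines a generalized KKM mapping;

(b) each point of $X$ belongs to $F(t)$ for only finitely many $t$.

In particular, no countable set meets all the values, and $F$ has no asymptotic common point of any order.

**Proof.** After a translation, we may assume that $0\in X$. Take $p_k,f_k$ from Lemma 3.5, and put
$$Y=\overline{\operatorname{co}}\{p_k:k\in\mathbb N\}.$$
Every $f_k$ is nonnegative on $Y$. Moreover, the $f_k$ have no common zero in $Y$. Indeed, let $x$ be one, and approximate it by convex combinations of the $p_k$. The coefficient of each fixed $p_k$ tends to $f_k(x)=0$. Deleting the first $m$ terms and renormalizing, we get $x\in\overline{\operatorname{co}}\{p_k:k\ge m\}$ for every $m$, contrary to (7).

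Let $(q_k)$ enumerate the polynomials with rational coefficients and constant term $1$. Choose $\varepsilon_k>0$ such that
$$\sum_k\varepsilon_k\|f_k\|\max_{z\in\mathbb C,\,|z|\le3}|q_k(z)|<\infty,$$
and define
$$\Lambda(x,z)=\sum_k\varepsilon_kf_k(x)q_k(z),\qquad L_t=\{x\in E:\Lambda(x,t)=0\}.$$
For $t\in[1,2]$, $\Lambda(\cdot,t)$ is a continuous real linear functional. It is nonzero because $\Lambda(p_k,t)=\varepsilon_kq_k(t)$.

For $x\in Y$, the function $\Lambda(x,\cdot)$ is holomorphic on $|z|<3$, and
$$\Lambda(x,0)=\sum_k\varepsilon_kf_k(x)>0.$$
So it has only finitely many zeros in $[1,2]$, which proves (b).

Let $t_1,\dots,t_m\in[1,2]$ be distinct. By interpolation and rational approximation, the $q_k$ take every pattern of strict signs at these points. Hence, the vectors
$$(\Lambda(p_k,t_1),\dots,\Lambda(p_k,t_m)),\qquad k\in\mathbb N,$$
meet every open orthant of $\mathbb R^m$. Select one from each orthant. No linear form is positive on all the selected vectors, so their convex hull contains $0$. The corresponding convex combination of the $p_k$ belongs to $F(t_1)\cap\cdots\cap F(t_m)$. Now (a) follows from Lemma 2.1. □

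The use of an analytic curve of functionals follows an idea of Klee (Ref. 16), who used analytic curves to obtain sequences all of whose subsequences have dense span. Combining the preceding theorems gives the following classification.

**Corollary 3.1.** Consider the least $d$ such that every generalized KKM mapping with closed convex values in $X$ has an asymptotic common point of order $d$. It is $0$ if $X$ is weakly compact, and it is $\dim X$ if $X$ is unbounded and finite dimensional. In all other cases, no such $d$ exists.

**Proof.** Closed convex sets are weakly closed, so the first case follows from Lemma 2.1. The other cases follow from Theorems 2.1, 3.1, and 3.2. □

## 4. KKM Selections

We now ask whether the auxiliary points in Definition 2.1 can be chosen once and for all.

**Definition 4.1.** A KKM selection of $F:I\to2^X$ is a map $s:I\to X$ such that
$$\operatorname{co}s(A)\subset\bigcup_{i\in A}F(i),\qquad\text{for all nonempty finite }A\subset I.$$

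Thus, $F$ satisfies Fan's condition once the value $F(i)$ is labeled by the point $s(i)$; compare Ref. 9. Neither continuity nor injectivity of $s$ is required. The existence of $s$ depends only on the set of values, since equal values can be given the same label. Part (b) of the next lemma is the usual exhaustion argument mentioned in Section 1.

**Lemma 4.1.** Let $F:I\to2^X$ have closed convex values.

(a) If $F$ has an asymptotic common point of order $1$, then it has a KKM selection.

(b) The converse holds if $X$ is finite dimensional or $E$ is reflexive.

**Proof.** (a) Choose $N(i)$ such that $x_m\in F(i)$ for $m\ge N(i)$, and put $s(i)=x_{N(i)}$. If $i_0$ minimizes $N$ on a finite set $A$, then $s(A)\subset F(i_0)$. Hence, $\operatorname{co}s(A)\subset F(i_0)$.

(b) Fix $a\in X$. The set $B_m=\{x\in X:\|x-a\|\le m\}$ is convex and weakly compact. By the classical KKM theorem, the sets $F(i)\cap B_m$ with $s(i)\in B_m$ have the finite intersection property. So some $x_m\in B_m$ belongs to all of them. Then $x_m\in F(i)$ whenever $m\ge\|s(i)-a\|$. □

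**Theorem 4.1.** For a cardinal $\lambda\ge1$, the following statements are equivalent:

(i) Every generalized KKM mapping whose values are at most $\lambda$ closed convex subsets of $X$ has a KKM selection.

(ii) Every such mapping has an asymptotic common point of order $1$.

(iii) At least one of the following holds: $X$ is weakly compact; $\dim X\le1$; $\dim X<\infty$ and $\lambda<\mathfrak b$; $\lambda\le\aleph_0$.

**Proof.** Assume (iii). In the first three cases, (ii) follows from Corollary 3.1 and Theorem 2.1. In the last case, list the values as $C_0,C_1,\dots$ and choose $x_m\in C_0\cap\cdots\cap C_m$. By Lemma 4.1(a), (ii) implies (i).

Suppose that (iii) fails. If $X$ is finite dimensional, then it is unbounded, $\dim X\ge2$, and $\lambda\ge\mathfrak b$. The mapping of Theorem 3.1 has no KKM selection, by Lemma 4.1(b).

If $X$ is infinite dimensional, then it is not weakly compact and $\lambda\ge\aleph_1$. Restrict the mapping of Theorem 3.2 to a set $J\subset[1,2]$ of cardinality $\aleph_1$, and suppose that it has a KKM selection $s$. For distinct $t,t'\in J$, the segment $[s(t),s(t')]$ lies in $Y$ and in $L_t\cup L_{t'}$. A segment covered by two hyperplanes is contained in one of them. Therefore,
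$$s(t')\in F(t)\quad\text{or}\quad s(t)\in F(t').\tag{8}$$
Each set $Z(t)=\{t'\in J:s(t)\in F(t')\}$ is finite. Take a countably infinite set $J_0\subset J$, and choose
$$t\in J\setminus\Big(J_0\cup\bigcup_{t'\in J_0}Z(t')\Big).$$
By (8), $J_0\subset Z(t)$, a contradiction. Thus, (i) fails. □

**Corollary 4.1.** The following statement is equivalent to $\mathfrak b>\aleph_1$: every generalized KKM mapping $F:\mathbb R^2\to2^{\mathbb R^2}$ with at most $\aleph_1$ distinct values, all closed and convex, has a KKM selection. Hence, if ZFC is consistent, it neither proves nor refutes this statement.

**Remark 4.1.** Only the size of the smallest counterexample depends on additional axioms. Without a restriction on the number of values, Theorem 4.1 shows in ZFC that KKM selections always exist precisely when $X$ is weakly compact or $\dim X\le1$.

## 5. Minimax Inequalities

Let $\phi:X\times X\to\mathbb R$ and $\gamma\in\mathbb R$. By Proposition 3.1 of Ref. 3, $\phi$ is $\gamma$-generalized quasiconcave in $y$ exactly when
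$$y\mapsto\{x\in X:\phi(x,y)\le\gamma\}\tag{9}$$
is a generalized KKM mapping. It is $\gamma$-diagonally quasiconcave in $y$ (Ref. 17) exactly when (9) is a KKM mapping.

Define the extended real numbers
$$v(\phi)=\sup_A\ \inf_{x\in X}\ \max_{y\in A}\phi(x,y),$$
$$v_d(\phi)=\inf_{(x_k)}\ \sup_{y\in X}\ \limsup_{k_1\to\infty}\cdots\limsup_{k_d\to\infty}\phi(x_k,y),$$
where $A$ runs over the nonempty finite subsets of $X$, and $(x_k)$ runs over the families in $X$ indexed by $\mathbb N^d$. In particular, $v_0(\phi)=\inf_x\sup_y\phi(x,y)$. Theorem 3.1 of Ref. 3 gives $v_0(\phi)\le\gamma$ under hypotheses which include the precompactness of a level set. The next result needs no such condition.

**Theorem 5.1.** Let $\dim X=n<\infty$, and let $\phi$ be quasiconvex in $x$.

(a) We have $v_n(\phi)=v(\phi)$, and the infimum defining $v_n(\phi)$ is attained.

(b) Suppose also that $\phi$ is lower semicontinuous in $x$ and that $\phi\le\psi$, where $\psi$ is $\gamma$-generalized quasiconcave in $y$. Then there is a family $(x_k)_{k\in\mathbb N^n}$ in $X$ such that, for each $y\in X$,
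$$\phi(x_k,y)\le\gamma,\qquad\text{for almost all }k.$$

If there are fewer than $\mathfrak b$ distinct functions $\phi(\cdot,y)$, then one index suffices in both (a) and (b).

**Proof.** Let $r>v_d(\phi)$ be real. There is a family $(x_k)$ such that, for each $y$, $\phi(x_k,y)<r$ for almost all $k$. By Lemma 2.2, any finitely many of these inequalities hold simultaneously at some $x_k$. Hence, $v(\phi)\le v_d(\phi)$ for every $d$. This settles (a) if $v(\phi)=+\infty$.

Otherwise, the convex sets
$$\{x\in X:\phi(x,y)<r\},\qquad y\in X,\ r\in\mathbb Q,\ r>v(\phi),$$
have the finite intersection property. Theorem 2.1(a) gives a family attaining $v(\phi)$.

In (b), the values of (9) are closed and convex, and they contain the corresponding sets for $\psi$. So (9) is a generalized KKM mapping, and Theorem 2.1(a) applies. The last assertion follows from Theorem 2.1(b), since $\mathfrak b$ is uncountable. □

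Finally, we show that, with one limit fewer, no finite bound is possible.

**Theorem 5.2.** For every $n\ge1$, there is a function $\phi:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ such that:

(a) $\phi$ is jointly lower semicontinuous, and is convex and $1$-Lipschitz in $x$;

(b) $\phi$ is $0$-generalized quasiconcave in $y$;

(c) $v_n(\phi)=0$, whereas $v_d(\phi)=+\infty$ for $0\le d<n$.

**Proof.** Write $x=(\xi_1,\dots,\xi_n)$, put $\xi_0=1$, and let
$$C_h=\{x\in\mathbb R^n:(1,x)\in K_h\},\qquad h\in\mathcal H.$$
These sets have the finite intersection property, by Lemma 3.3(a). We first include them among the values of a mapping with closed graph.

For each finite initial segment $\sigma=(\sigma(0),\dots,\sigma(m))$ of a member of $\mathcal H$, let $P_\sigma$ be the set of $x\in[0,\infty)^n$ such that
$$\xi_1\ge\sigma(0),\qquad\xi_{j+1}\ge\sigma(m)(\xi_j-m\xi_{j-1}),\quad1\le j<n.$$
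Choose nonempty bounded open intervals $J_\sigma$ so that distinct segments of equal length have disjoint intervals, and $\overline{J_\tau}\subset J_\sigma$ whenever $\tau$ properly extends $\sigma$. With $y_1$ the first coordinate of $y$, define
$$G(y)=\bigcap\{P_\sigma:y_1\in J_\sigma\},\qquad\phi(x,y)=\operatorname{dist}(x,G(y)).$$
Here, the distance is Euclidean and an intersection of no sets is $\mathbb R^n$.

For each $y$, the $\sigma$ with $y_1\in J_\sigma$ are initial segments of a single $h\in\mathcal H$, so that $G(y)\supset C_h$. Conversely, for each $h$, the intervals belonging to its initial segments have a common point. Hence, $G(y)=C_h$ for some $y$.

The values of $G$ are thus closed and convex and have the finite intersection property. This gives (b), the equality $v(\phi)=0$, and the properties of $\phi$ as a function of $x$. The graph of $G$ is closed, because each closed constraint $P_\sigma$ is imposed on an open set of parameters. Taking convergent subsequences of nearest points shows that $\phi$ is jointly lower semicontinuous. By Theorem 5.1, $v_n(\phi)=0$.

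Suppose that $v_d(\phi)<R<\infty$. Then there is a family $(x_k)_{k\in\mathbb N^d}$ such that, for each $h\in\mathcal H$,
$$\operatorname{dist}(x_k,C_h)<R,\qquad\text{for almost all }k.\tag{10}$$
If all coordinates of $x_k$ are positive, let $\rho_j(k)$ be the ratios $\xi_j/\xi_{j-1}$ for $x_k$. Otherwise, put $\rho_j(k)=0$.

Let $h(0)\ge2R$, and let $z\in C_h$ satisfy $\|x_k-z\|<R$. By (6), all coordinates of $z$ are at least $2R$. So each coordinate of $x_k$ lies between $1/2$ and $3/2$ times the corresponding coordinate of $z$. The ratios $\rho'_j$ for $z$ therefore satisfy
$$\rho'_j/3\le\rho_j(k)\le3\rho'_j.$$
Using (6) again, we obtain $6\rho_1(k)\ge h(0)$ and
$$6\rho_{j+1}(k)\ge2\rho'_{j+1}\ge h(\lfloor\rho'_j/2\rfloor)\ge h(\lfloor\rho_j(k)/6\rfloor),\qquad1\le j<n.$$
By (10), Lemma 3.2 applies to the admissible set $\{h\in\mathcal H:h(0)\ge2R\}$. Hence, $d\ge n$. □

**Remark 5.1.**

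(a) With $\psi=\phi$ and $\gamma=0$, this function satisfies every hypothesis of Theorem 3.1 of Ref. 3 except the precompactness condition (iv). Since $\phi\ge0$, it also satisfies every hypothesis of the saddle-point result, Theorem 3.2 of Ref. 3, except the precompactness condition (iii).

(b) If $n\ge2$, then (9) has no KKM selection for any real $\gamma$, by Lemma 4.1(b). Thus, no relabeling of the second variable reduces this function to a diagonally quasiconcave one, even if the level is raised.

(c) For $n\ge2$, joint lower semicontinuity cannot be strengthened to joint continuity. Suppose that the cones $K_y$ in Lemma 2.3 are open and indexed by a compact space, and that $\{y:w\in K_y\}$ is open for every $w$. These properties pass to the quotient. By (1) and compactness, the coefficient of $v_n$ can then be chosen independently of $y$ at each step, so the cones have a common point. For a continuous $\phi$ on $\mathbb R^n\times\mathbb R^n$ which is quasiconvex in $x$, apply this to the cones over $\{x:\phi(x,y)<r_m\}$, $\|y\|\le m$, where $r_m$ decreases strictly to $v(\phi)<+\infty$. The resulting sequence gives $v_1(\phi)=v(\phi)$.

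The argument in (c) belongs to the Helly-type theory of semi-infinite programs with compact index sets, for which see Ref. 18.
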